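# Weak Convergence of an Inertial S-Algorithm for G-Nonexpansive Mappings on Convex Directed Graphs, with Sharp Conditions on the Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** Janngam and Wattanataweekul proved weak convergence of an inertial S-algorithm for a countable family of $G$-nonexpansive mappings in a Hilbert space. They required a symmetric, transitive, right coordinate affine graph, edges from every common fixed point to the initial points, and $\sum\theta_n<\infty$ for the inertial parameters. We prove convergence when the iterates merely lie in a connected component that has a convex edge set and contains a fixed point. We keep the NST-condition and impose closedness conditions that hold in their setting. If the graph is connected on the whole space, its edge set is closed and convex, and the mapping in the NST-condition is $G$-nonexpansive, then $\sum\theta_n^2<\infty$ gives weak convergence from every starting point. Both summability conditions are sharp. We exhibit order graphs on $\ell^2$ for which $\sum\theta_n^2<\infty$ is necessary and sufficient for convergence for all such families, and others for which $\sum\theta_n<\infty$ is. An application to inclusions with a nonmonotone operator is given.

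**Keywords:** convex edge set; forward-backward algorithm; $G$-nonexpansive; inertial technique; weak convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $T:C\to C$, write $F(T)$ for its set of fixed points. Classical iterative methods for finding a point of $F(T)$ assume that $T$ is *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. When this inequality is available only along the edges of a directed graph $G$, and $T$ preserves edges, $T$ is called *$G$-nonexpansive*.

The graph approach goes back to Jachymski [1], who treated contractions. Tiammee et al. [2] studied the Browder and Halpern methods on graphs with convex edge sets. Tripak [3] and Suparatulatorn et al. [4] proved weak convergence of Ishikawa and S-type iterations on transitive graphs with convex edge sets, starting from points adjacent to the fixed points. For order-preserving mappings, Bin Dehaish and Khamsi [5] studied Mann's iteration from a point comparable with its image; see also [6,7].

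Inertial methods for $G$-nonexpansive mappings appear in [8–10]. The closest result to ours is Theorem 1 of Janngam and Wattanataweekul [10], which adds inertia to the S-iteration of Agarwal et al. [11]. It assumes that the graph is symmetric, transitive and right coordinate affine, that every common fixed point is adjacent to both initial points, and that $\sum\theta_n<\infty$. These graph hypotheses confine the iterates to an affine set on which the graph is complete, so the mappings are nonexpansive there. For nonexpansive mappings, it is well known that much more inertia is allowed, including small constant inertia [12,13].

Two questions therefore arise. Does the algorithm converge when the graph is not complete along the iteration and the iterates are not adjacent to any fixed point? How much inertia can such a graph support? We answer them for graphs with convex edge sets.

- Theorem 1 replaces symmetry, transitivity, coordinate affinity and adjacency by convexity of the edge set on a component that contains the iterates and a fixed point. The closedness conditions (A2) and (A3) below hold in the setting of [10]. The condition $\alpha_n\to1$ of [10] is removed as well.
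- On *regular* components, $\sum\theta_n^2<\infty$ is enough. These include the components in [10] and every connected graph on $H$ with a closed convex edge set.
- Theorem 2 shows that neither summability condition can be weakened for a single sequence $\{\theta_n\}$. Example 1 shows that every constant inertia $\theta>0$ can cause divergence in the plane. Thus the constant-inertia theory for nonexpansive mappings does not extend to convex graphs.

To our knowledge, the earlier weak convergence theorems for $G$-nonexpansive mappings all impose an edge condition on the initial point, and none determines the admissible inertia. We do not improve the known bounds on inertia for complete graphs.

The proof uses a norm, built from the edges, in which every $G$-nonexpansive mapping of the component is nonexpansive. It is an $\ell^2$ version of the classical decomposition norm of an ordered Banach space (compare Andô [14]). This norm need not be smooth, and we do not use Opial's lemma. Instead, we propagate convergence along a path one edge at a time, adapting the asymptotic affinity argument of Bruck [15] and Reich [16].

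Section 2 contains the definitions and the norm. Section 3 proves convergence and sharpness. Section 4 treats inclusion problems, Section 5 gives examples concerning the hypotheses, and Section 6 concludes.

## 2. Preliminaries

Throughout, $G$ is a directed graph with vertex set $C$ whose edge set $E(G)\subset C\times C$ contains all loops $(u,u)$. Weak convergence is denoted by $\rightharpoonup$.

**Definition 1.** A *path* is a finite sequence $w_0,\dots,w_m$ such that, for each $i$, either $(w_{i-1},w_i)$ or $(w_i,w_{i-1})$ belongs to $E(G)$. A *component* is a maximal set of vertices any two of which are joined by a path. The graph is *connected* if it has one component. For a component $D$, put $E_D=E(G)\cap(D\times D)$.

If $E_D$ is convex, so is its projection $D$. If $E(G)$ is convex, then every $E_D$ is convex. Indeed, if $w_0,\dots,w_m$ is a path, so is $\{(1-t)w_0+tw_i\}_i$ for $t\in[0,1]$, and hence $D$ is convex.

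**Definition 2.** A mapping $S$ of $C$ (or of a component) into itself is *$G$-nonexpansive* if
$$(Su,Sv)\in E(G)\quad\text{and}\quad\|Su-Sv\|\le\|u-v\|$$
for every edge $(u,v)$ in its domain.

Such a mapping sends paths to paths, so it leaves invariant any component in which it has a fixed point. When $E_D$ is convex, compositions and convex combinations of $G$-nonexpansive self-mappings of $D$ are $G$-nonexpansive.

A sequence $\{T_n\}$ satisfies the *NST-condition (I) with $T$* [17] if $\|u_n-T_nu_n\|\to0$ implies $\|u_n-Tu_n\|\to0$ for every bounded sequence $\{u_n\}\subset C$. The mapping $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$ imply $Tu=u$. This holds for nonexpansive $T$ [18].

**Lemma 1** ([19], Lemma 5.31). *Suppose that nonnegative sequences satisfy $V_{n+1}\le(1+\delta_n)V_n-e_n+\nu_n$, with $\sum\delta_n<\infty$ and $\sum\nu_n<\infty$. Then $\{V_n\}$ converges and $\sum e_n<\infty$.*

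Now let $D$ be a component with $E_D$ convex, and put
$$K=\{t(v-u):t\ge0,\ (u,v)\in E_D\},\qquad X=K-K.$$
Then $K$ is a convex cone and $X$ is a linear subspace. Summing along paths gives $D-D\subset X$.

**Definition 3.** For $w\in X$, let
$$N(w)=\inf\big\{(\|a\|^2+\|b\|^2)^{1/2}:a,b\in K,\ w=a-b\big\}.$$
The component $D$ is *regular* if there is $\kappa>0$ such that $N(w)\le\kappa\|w\|$ for all $w\in X$.

**Lemma 2.** *The function $N$ is a norm on $X$. It satisfies $\|w\|\le\sqrt2\,N(w)$ on $X$ and $N(w)\le\|w\|$ on $K\cup(-K)$. For $w,w'\in X$ and $t\in[0,1]$,*
$$N((1-t)w+tw')^2\le(1-t)N(w)^2+tN(w')^2-\tfrac12t(1-t)\|w-w'\|^2.\tag{1}$$

**Proof.** Since $K$ is a convex cone, $N$ is symmetric and sublinear. The two bounds follow from $\|a-b\|^2\le2(\|a\|^2+\|b\|^2)$ and $0\in K$.

Let $w=a-b$ and $w'=a'-b'$ with $a,b,a',b'\in K$. The left side of (1) is at most $\|(1-t)a+ta'\|^2+\|(1-t)b+tb'\|^2$, which equals
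$$(1-t)(\|a\|^2+\|b\|^2)+t(\|a'\|^2+\|b'\|^2)-t(1-t)(\|a-a'\|^2+\|b-b'\|^2).$$
The last bracket is at least $\frac12\|w-w'\|^2$. Taking infima proves (1). □

**Lemma 3.** *The component $D$ is regular if $X$ is finite-dimensional, or if both $E_D$ and $X$ are closed.*

**Proof.** The first case is the equivalence of norms. In the second, fix $o\in D$ and put
$$M=\{v-u:(u,v)\in E_D,\ \|u-o\|\le1,\ \|v-o\|\le1\}.$$
This subset of $K$ is convex, weakly compact and contains $0$. Averaging an edge with $(o,o)$ shows that all sufficiently small positive multiples of any element of $K$ lie in $M$. Thus $M-M$ is closed, convex, symmetric and absorbing in the Banach space $X$. By Baire's theorem it contains a ball of $X$ centered at $0$. Since $N\le2\sqrt2$ on $M-M$, the claim follows. □

## 3. Main Results

Let $T_n:C\to C$ be $G$-nonexpansive mappings. Let $T:C\to C$ satisfy $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$, and suppose that $\{T_n\}$ satisfies the NST-condition (I) with $T$. We study the iteration of [10].

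**Algorithm 1.** Choose $y_0,x_1\in C$, $\alpha_n,\beta_n\in[0,1]$ and $\theta_n\ge0$. For $n\ge1$, compute
$$\begin{aligned}
z_n&=(1-\beta_n)x_n+\beta_nT_nx_n,\\
y_n&=(1-\alpha_n)T_nx_n+\alpha_nT_nz_n,\\
x_{n+1}&=y_n+\theta_n(y_n-y_{n-1}).
\end{aligned}$$

Our hypotheses are the following.

- **(A1)** $D$ is a component of $G$ containing a point $x^*\in F(T)$, and $E_D$ is convex.
- **(A2)** $E(G)$ is closed, or $F(T)\times F(T)\subset E(G)$.
- **(A3)** $I-T$ is demiclosed at zero, or $T$ is $G$-nonexpansive and uniformly continuous on bounded subsets of $\overline D$.
- **(A4)** $\liminf_n\gamma_n>0$, where $\gamma_n=\alpha_n\beta_n(1-\beta_n)$.

The first step turns the inequality on edges into an inequality on all pairs.

**Proposition 1.** *Let $E_D$ be convex and let $S:D\to D$ be $G$-nonexpansive. For all $x,y\in D$,*
$$N(Sx-Sy)\le N(x-y)\tag{2}$$
*and*
$$\Big\|S\Big(\frac{x+y}2\Big)-\frac{Sx+Sy}2\Big\|^2\le\frac12\big(N(x-y)^2-N(Sx-Sy)^2\big).\tag{3}$$

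**Proof.** Let $y-x=a-b$ with $a,b\in K$. Averaging an edge with the loop at either endpoint shortens it. We can therefore write $a=t(v-u)$ and $b=t(v'-u')$ with a common $t>0$ and $(u,v),(u',v')\in E_D$.

Fix $\lambda\in(0,1)$, and take $m\in\mathbb N$ so large that $s=2t(1-\lambda)/(\lambda m)\le1$. Put
$$\bar u=u+s(v-u),\qquad \bar v=v'-s(v'-u'),\qquad o=\tfrac12(u+v').$$
Then $(u,\bar u)$ and $(\bar v,v')$ belong to $E_D$. Define
$$\xi_j=x+\tfrac jm(y-x),\qquad p_j=(1-\lambda)\xi_j+\lambda o,\qquad q_j=p_j+\tfrac{1-\lambda}m\,a.$$
For $0\le j<m$,
$$\begin{aligned}
(p_j,q_j)&=(1-\lambda)(\xi_j,\xi_j)+\tfrac\lambda2(u,\bar u)+\tfrac\lambda2(v',v'),\\
(p_{j+1},q_j)&=(1-\lambda)(\xi_j,\xi_j)+\tfrac\lambda2(\bar u,\bar u)+\tfrac\lambda2(\bar v,v').
\end{aligned}$$
Both pairs are therefore edges. Their lengths are at most $\|a\|/m$ and $\|b\|/m$, respectively. In the identity
$$Sp_m-Sp_0=\sum_{j<m}(Sq_j-Sp_j)-\sum_{j<m}(Sq_j-Sp_{j+1}),$$
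the two sums lie in $K$ and have norms at most $\|a\|$ and $\|b\|$. Hence
$$N(Sp_m-Sp_0)\le(\|a\|^2+\|b\|^2)^{1/2}.$$

Choose a path $\{w_i\}$ from $x$ to $o$, of total length $\ell_x=\sum\|w_i-w_{i-1}\|$. Then $\{(1-\lambda)x+\lambda w_i\}$ is a path from $x$ to $p_0$ of length $\lambda\ell_x$. By Lemma 2, $N(Sx-Sp_0)\le\lambda\ell_x$. In the same way, $N(Sy-Sp_m)\le\lambda\ell_y$, where $\ell_y$ is independent of $\lambda$. Letting $\lambda\to0$ and taking the infimum over $a,b$ gives (2).

For (3), put $z=(x+y)/2$, $w=Sx-Sz$ and $w'=Sz-Sy$. By (2), $N(w)$ and $N(w')$ are at most $N(x-y)/2$. Inequality (1) with $t=1/2$ gives
$$\tfrac14N(Sx-Sy)^2\le\tfrac14N(x-y)^2-\tfrac18\|Sx+Sy-2Sz\|^2,$$
which is (3). □

The next lemma is a variant of Browder's demiclosedness principle [18].

**Lemma 4.** *Assume (A1) and (A3). If $u_n\in D$, $\sup_nN(u_n-x^*)<\infty$, $\|u_n-Tu_n\|\to0$ and $u_n\rightharpoonup q$, then $Tq=q$.*

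**Proof.** Only the second alternative in (A3) needs proof. Choose $R$ such that $B=\{u\in D:N(u-x^*)\le R\}$ contains $\{u_n\}$. This set is convex and bounded in $H$, and it is $T$-invariant by (2). Call a sequence $\{v_n\}\subset B$ *almost fixed* if $\|v_n-Tv_n\|\to0$. Uniform continuity then gives $\|T^jv_n-v_n\|\to0$ for each $j$.

We claim that the midpoints $m_n$ of two almost fixed sequences $\{v_n\}$ and $\{w_n\}$ form an almost fixed sequence. Fix $J\in\mathbb N$. The numbers $N(T^jv_n-T^jw_n)^2$ are nonincreasing in $j$ and lie in $[0,4R^2]$. Hence, for some $j(n)<J$, their decrease from $j(n)$ to $j(n)+1$ is at most $4R^2/J$. Put
$$v_n'=T^{j(n)}v_n,\qquad w_n'=T^{j(n)}w_n,\qquad m_n'=\tfrac12(v_n'+w_n').$$
By (3), $\|Tm_n'-(Tv_n'+Tw_n')/2\|^2\le2R^2/J$. The differences $Tv_n'-v_n$, $Tw_n'-w_n$ and $m_n'-m_n$ tend to zero, and hence so does $Tm_n'-Tm_n$. Thus $\limsup\|Tm_n-m_n\|^2\le2R^2/J$. Since $J$ is arbitrary, the claim follows.

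Now choose $k_n\ge n$ with $|\langle u_n-q,u_{k_n}-q\rangle|\le1/n$. The sequence $m_n=(u_n+u_{k_n})/2$ is almost fixed, converges weakly to $q$, and satisfies
$$\limsup\|m_n-q\|^2\le\tfrac12\limsup\|u_n-q\|^2.$$
Repeating this construction produces points $w\in B$ for which both $\|w-q\|$ and $\|w-Tw\|$ are arbitrarily small. Continuity of $T$ on $\overline B$ gives $Tq=q$. □

Under (A1), each $T_n$ maps $D$ into itself. Define
$$S_nx=(1-\alpha_n)T_nx+\alpha_nT_n\big((1-\beta_n)x+\beta_nT_nx\big),\qquad x\in D.$$
Then $S_n:D\to D$ is $G$-nonexpansive and fixes every point of $F(T)\cap D$. For $x\in D$, (1) and (2) give
$$N\big((1-\beta_n)x+\beta_nT_nx-x^*\big)^2\le N(x-x^*)^2-\tfrac12\beta_n(1-\beta_n)\|x-T_nx\|^2.$$
Using (2) again and the convexity of $N^2$, we obtain
$$N(S_nx-x^*)^2\le N(x-x^*)^2-\tfrac12\gamma_n\|x-T_nx\|^2.\tag{4}$$
From $S_nx-x=(T_nx-x)+\alpha_n\big(T_n((1-\beta_n)x+\beta_nT_nx)-T_nx\big)$ and (2), we also have
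$$N(S_nx-x)\le2N(T_nx-x).\tag{5}$$

We first treat the iteration without inertia.

**Proposition 2.** *Assume (A1)–(A4). For every $k\ge1$ and $u_k\in D$, the sequence defined by $u_{n+1}=S_nu_n$, $n\ge k$, converges weakly to a point of $F(T)\cap D$.*

**Proof.** By (4), every such orbit is $N$-bounded and satisfies $\|u_n-T_nu_n\|\to0$. The NST-condition and Lemma 4 show that its weak cluster points belong to $F(T)$.

The orbit of $x^*$ is constant, and every point of $D$ is joined to $x^*$ by a path. By induction along the path, it suffices to prove the following statement: if $\{v_n\}$ and $\{w_n\}$ are orbits whose initial points are joined by an edge, and $v_n\rightharpoonup p\in F(T)\cap D$, then $\{w_n\}$ converges weakly to a point of $F(T)\cap D$. We assume $(v_k,w_k)\in E_D$; the other orientation is handled identically.

We have $(v_n,w_n)\in E_D$ for all $n\ge k$. With $e_n=w_n-v_n$, the sequence $\{\|e_n\|\}$ is nonincreasing. Let $q$ be a weak cluster point of $\{w_n\}$, so that $q\in F(T)$. Since $E_D$ is convex, $(p,q)$ lies in its norm closure. By (A2), $(p,q)\in E(G)$. In particular, $q\in D$. Put $e=q-p$.

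By (2), the sequences $\{N(v_n-p)\}$ and $\{N(w_n-q)\}$ are nonincreasing, and hence convergent. For $n>l\ge k$, let $W=S_{n-1}\cdots S_l$. This mapping is $G$-nonexpansive and fixes $p$ and $q$. By (3), there are numbers $\eta_l\to0$, independent of $n$, such that
$$\Big\|W\Big(\frac{v_l+p}2\Big)-\frac{v_n+p}2\Big\|\le\eta_l,\qquad
\Big\|W\Big(\frac{w_l+q}2\Big)-\frac{w_n+q}2\Big\|\le\eta_l.$$
The pair $\big((v_l+p)/2,(w_l+q)/2\big)$ is an edge, so $W$ does not increase its length in the Hilbert norm. Therefore
$$\|e_n+e\|\le\|e_l+e\|+4\eta_l\qquad(n>l).$$
Taking the upper limit in $n$ and then the lower limit in $l$ shows that $\|e_n+e\|$ converges. Since $\|e_n\|$ also converges, so does $\langle e_n,e\rangle$.

Let $q'$ be another weak cluster point of $\{w_n\}$, and put $e'=q'-p$. Both $e$ and $e'$ are weak cluster points of $\{e_n\}$, so $\langle e,e\rangle=\langle e',e\rangle$. Interchanging $q$ and $q'$ gives $\langle e',e'\rangle=\langle e,e'\rangle$. Thus $\|e-e'\|^2=0$, and $w_n\rightharpoonup q$. □

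We can now prove the convergence theorem.

**Theorem 1.** *Assume (A1)–(A4). Let $\{x_n\}$ be generated by Algorithm 1, with $y_0\in D$ and $x_n\in D$ for all $n$. Suppose that either*

*(i) $\sum\theta_n<\infty$, or*

*(ii) $D$ is regular and $\sum\theta_n^2<\infty$.*

*Then $\sum\|x_n-T_nx_n\|^2<\infty$, and $\{x_n\}$ converges weakly to a point of $F(T)$.*

The requirement $x_n\in D$ follows from $y_0,x_1\in D$ whenever $D$ is affine or $\theta_n\equiv0$.

**Proof.** We have $y_n=S_nx_n\in D$. Put
$$a_n=N(x_n-x^*),\qquad b_n=N(y_n-x^*),\qquad d_n=N(y_n-y_{n-1}).$$
Then $b_n\le a_n$ and $a_{n+1}\le b_n+\theta_nd_n$.

*Step 1. We show that $\sum\theta_nd_n<\infty$.*

In case (i), $b_{n+1}\le(1+\theta_n)b_n+\theta_nb_{n-1}$, so
$$\max\{b_{n+1},b_n\}\le(1+2\theta_n)\max\{b_n,b_{n-1}\}.$$
Thus $\{b_n\}$ and $\{d_n\}$ are bounded, and the claim follows.

In case (ii), put $g_n=N(y_n-x_n)$. By (5), $g_n\le2\kappa\|x_n-T_nx_n\|$. By (4) and (A4), there is $c\in(0,1]$ such that $b_n^2\le a_n^2-cg_n^2$ for large $n$. Moreover, $d_{n+1}\le g_{n+1}+\theta_nd_n$, so $\frac12d_{n+1}^2\le g_{n+1}^2+\theta_n^2d_n^2$. Set $V_n=b_n^2+\frac c2d_n^2$. For large $n$ we have $2\theta_n^2\le c/8$, and therefore
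$$\begin{aligned}
V_{n+1}&\le(b_n+\theta_nd_n)^2+\theta_n^2d_n^2\\
&\le\Big(1+\frac{8\theta_n^2}c\Big)b_n^2+\Big(\frac c8+2\theta_n^2\Big)d_n^2\\
&\le\Big(1+\frac{8\theta_n^2}c\Big)V_n-\frac c4d_n^2.
\end{aligned}$$
Lemma 1 gives $\sum d_n^2<\infty$. The claim follows from the Cauchy–Schwarz inequality.

*Step 2. The weak cluster points are fixed points.*

Since $a_{n+1}\le a_n+\theta_nd_n$, the number $\bar a=\sup a_n$ is finite. By (4),
$$a_{n+1}^2\le a_n^2-\tfrac12\gamma_n\|x_n-T_nx_n\|^2+\theta_nd_n(2\bar a+\theta_nd_n).$$
Lemma 1 and (A4) give $\sum\|x_n-T_nx_n\|^2<\infty$. By the NST-condition and Lemma 4, every weak cluster point of the bounded sequence $\{x_n\}$ lies in $F(T)$.

*Step 3. There is only one weak cluster point.*

We compare with unperturbed orbits, as in Lemaire [20]. Fix $k$, and let $u_k=x_k$ and $u_{n+1}=S_nu_n$. By (2),
$$N(x_{n+1}-u_{n+1})\le N(x_n-u_n)+\theta_nd_n.$$
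Thus $\|x_n-u_n\|\le\sqrt2\rho_k$ for $n\ge k$, where $\rho_k=\sum_{j\ge k}\theta_jd_j$. By Proposition 2, $\{u_n\}$ converges weakly. Any two weak cluster points of $\{x_n\}$ are therefore at distance at most $2\sqrt2\rho_k$. Since $\rho_k\to0$, they coincide. □

**Corollary 1.** *Let $G$ be a connected graph on $H$ with a closed convex edge set. Let $T,T_n:H\to H$ be $G$-nonexpansive, with $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$, and let $\{T_n\}$ satisfy the NST-condition (I) with $T$. If (A4) holds and $\sum\theta_n^2<\infty$, then, for all $y_0,x_1\in H$, Algorithm 1 converges weakly to a point of $F(T)$.*

**Proof.** Here $D=X=H$, and $D$ is regular by Lemma 3. By (2) and Lemma 2, $T$ is $\sqrt2\kappa$-Lipschitz, so (A3) holds. Theorem 1(ii) applies. □

**Remark 1.** Theorem 1 contains Theorem 1 of [10]. In that setting, symmetry and transitivity give $E_D=D\times D$ for the component $D$ of $x_1$. Right coordinate affinity means that the set $\{v:(u,v)\in E(G)\}$ is affine for each $u$, so $D$ is affine. The adjacency assumption puts $y_0$ and $F(T)$ in $D$. Hence (A1) and (A2) hold, and $D$ is regular because $K=X$. The first alternative of (A3) is invoked in the proof in [10], where the NST-condition is formulated for nonexpansive $T$. Finally, $\alpha_n\to1$ and $\beta_n\in[a,b]\subset(0,1)$ imply (A4).

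**Remark 2.** The proofs use only that $S_n$ is $G$-nonexpansive, fixes $F(T)\cap D$, and satisfies (4) and (5). Theorem 1 and Corollary 1 thus also hold for the inertial Mann iteration $y_n=z_n$, with $\gamma_n=\beta_n(1-\beta_n)$.

We turn to sharpness. For $\varepsilon\in(0,1]$ and $\tau\in[0,\varepsilon]$, define on $\mathbb R^2$
$$K_\varepsilon=\{(s,t):0\le t\le\varepsilon s\},\qquad
Q_\tau(s,t)=\frac{s+\tau t}{1+\tau^2}(1,\tau),\qquad
P_\varepsilon(s,t)=\Big(s-\frac t\varepsilon,0\Big).$$
Each of $I$, $0$, $Q_\tau$ and $P_\varepsilon$ is linear and idempotent, maps $K_\varepsilon$ into itself, and does not increase the norm of vectors in $K_\varepsilon$. When $T_n$ is linear and idempotent, $T_nz_n=T_nx_n$. Algorithm 1 then reduces to
$$y_n=T_nx_n,\qquad x_{n+1}=y_n+\theta_n(y_n-y_{n-1}),\tag{6}$$
whatever $\alpha_n$ and $\beta_n$ are.

We say that the planar iteration (6) is *at level $\sigma>0$ at time $n$* if $x_n=(\sigma,0)$ and $y_{n-1}=(s,0)$ with $0\le s\le\sigma$.

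**Lemma 5.** *Let $\sum\theta_n=\infty$, $n_0\ge1$ and $L>0$. There is $\varepsilon^*\in(0,1]$ with the following property. For each $\varepsilon\le\varepsilon^*$, there are $n'>n_0$ and mappings $T_{n_0},\dots,T_{n'-1}$, chosen from $I$, $P_\varepsilon$ and the $Q_\tau$ with $\tau\in[0,\varepsilon]$, that take any state at level $\sigma$ at time $n_0$ to a state at level at least $L\sigma$ at time $n'$. If $\sum\theta_n^2=\infty$, one can take $\varepsilon^*=1$.*

**Proof.** A step with $T_n=I$ takes a state at level $\sigma$ to one at level $\sigma+\theta_n(\sigma-s)\ge\sigma$.

Next consider the three steps $T_n=Q_\tau$, $T_{n+1}=Q_0$, $T_{n+2}=P_\varepsilon$, where
$$M_n=1+\theta_n+\theta_n\theta_{n+1},\qquad \tau=\min\Big\{\varepsilon,\frac{\theta_{n+1}}{2\varepsilon M_n}\Big\}.$$
Start at level $\sigma$. Put $h=\sigma\tau/(1+\tau^2)\ge\sigma\tau/2$ and $\delta=\sigma-s-\tau h\ge-\tau h$. From (6),
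$$\begin{aligned}
y_n&=(\sigma-\tau h,\ h),\\
y_{n+1}&=(\bar s,0),&\bar s&=\sigma-\tau h+\theta_n\delta,\\
x_{n+2}&=(\bar s+\theta_n\theta_{n+1}\delta,\ -\theta_{n+1}h),\\
y_{n+2}&=(s',0),&s'&=\bar s+\theta_n\theta_{n+1}\delta+\theta_{n+1}h/\varepsilon.
\end{aligned}$$
Consequently,
$$\min\{s'-\sigma,\ s'-\bar s\}\ge h\Big(\frac{\theta_{n+1}}\varepsilon-\tau M_n\Big)\ge\frac{\sigma\tau\theta_{n+1}}{4\varepsilon}=\sigma\,\omega_n(\varepsilon),\tag{7}$$
where
$$\omega_n(\varepsilon)=\min\Big\{\frac{\theta_{n+1}}4,\ \frac{\theta_{n+1}^2}{8\varepsilon^2M_n}\Big\}.$$
Since $x_{n+3}=(s'+\theta_{n+2}(s'-\bar s),0)$, the state at time $n+3$ is at level at least $(1+\omega_n(\varepsilon))\sigma$.

We next find $m$ and $\varepsilon^*$ such that
$$\sum_{n=n_0}^m\omega_n(\varepsilon)\ge3L\qquad\text{for all }\varepsilon\le\varepsilon^*.\tag{8}$$
Choose $m$ with $\sum_{n=n_0}^m\theta_{n+1}\ge12L$. For all sufficiently small $\varepsilon$, we have $\omega_n(\varepsilon)=\theta_{n+1}/4$ on this finite range, which gives (8).

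Suppose now that $\sum\theta_n^2=\infty$. Since $\omega_n(\varepsilon)\ge\omega_n(1)$, to obtain (8) with $\varepsilon^*=1$ it suffices to show that $\sum\omega_n(1)=\infty$. If $\theta_n\le\Theta$ for all $n$, with $\Theta\ge1$, then $\omega_n(1)\ge\theta_{n+1}^2/(24\Theta^2)$. If $\{\theta_n\}$ is unbounded, then $\theta_{n+1}\ge\max\{1,\theta_n\}$ for infinitely many $n$, and $\omega_n(1)\ge1/24$ for those $n$. The series diverges in both cases.

One residue class modulo $3$ contributes at least $L$ to (8). Apply $I$ until this class is reached, and then perform the three steps at each of its indices up to $m$. The level is multiplied by at least $\prod(1+\omega_n(\varepsilon))\ge L$, the product being over those indices. □

Let $H=\ell^2(\mathbb R^2)$, with elements $w=(w^{(k)})_{k\ge1}$. Given $\boldsymbol\varepsilon=(\varepsilon_k)\subset(0,1]$, put
$$K=\{w\in H:w^{(k)}\in K_{\varepsilon_k}\text{ for all }k\},\qquad E(G_{\boldsymbol\varepsilon})=\{(u,v):v-u\in K\}.$$
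This edge set is closed and convex, and the components are the translates of $K-K$.

Fix $\alpha_n,\beta_n$ satisfying (A4). Call $\{\theta_n\}\subset[0,\infty)$ *admissible* for $G_{\boldsymbol\varepsilon}$ if Algorithm 1 converges weakly whenever the $T_n$ are $G_{\boldsymbol\varepsilon}$-nonexpansive, $T$ is nonexpansive, $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$, the NST-condition (I) holds, and $y_0,x_1$ lie in one component that meets $F(T)$.

**Theorem 2.** *(i) If $\inf_k\varepsilon_k>0$, then $G_{\boldsymbol\varepsilon}$ is connected, and $\{\theta_n\}$ is admissible if and only if $\sum\theta_n^2<\infty$.*

*(ii) If $\inf_k\varepsilon_k=0$, then $\{\theta_n\}$ is admissible if and only if $\sum\theta_n<\infty$.*

*When the relevant series diverges, $\{x_n\}$ can be unbounded even though $T$ and all $T_n$ are bounded linear $G_{\boldsymbol\varepsilon}$-nonexpansive mappings, $F(T)=\{0\}$, $y_0=x_1$ and $(0,x_1)\in E(G_{\boldsymbol\varepsilon})$.*

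**Proof.** Write $(s,t)=(s-t/\varepsilon_k)(1,0)+(t/\varepsilon_k)(1,\varepsilon_k)$, and split both coefficients into positive and negative parts. If $\inf\varepsilon_k>0$, this gives $K-K=H$. The graph is then connected, and regular by Lemma 3. In both cases the components are affine, so sufficiency follows from Theorem 1.

Suppose that the relevant series diverges. In both cases, $\sum\theta_n=\infty$. We construct times $1=n_1<n_2<\cdots$ and indices $0=k_0<k_1<k_2<\cdots$.

Given $n_i$, apply Lemma 5 with $n_0=n_i$ and $L=i2^i$. Choose $k_i>k_{i-1}$ with $\varepsilon_{k_i}\le\varepsilon^*$. This is possible in (i) because $\varepsilon^*=1$, and in (ii) because $\inf\varepsilon_k=0$. Let $n_{i+1}$ be the time $n'$ that the lemma gives for $\varepsilon=\varepsilon_{k_i}$. For $n_i\le n<n_{i+1}$, let $T_n$ act

- as $0$ on the blocks $k<k_i$;
- as the mapping given by Lemma 5 on the block $k_i$;
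- as $I$ on the blocks $k>k_i$.

Each $T_n$ is bounded, linear, idempotent and $G_{\boldsymbol\varepsilon}$-nonexpansive.

Define $(Tw)^{(k)}=(1-1/k)w^{(k)}$. Then $T$ is nonexpansive, $T(K)\subset K$, and $F(T)=\{0\}$. Suppose that $\{u_n\}$ is bounded and $\|u_n-T_nu_n\|\to0$. For each fixed $k$, the mapping $T_n$ vanishes on block $k$ for large $n$, so $u_n^{(k)}\to0$. By dominated convergence,
$$\|u_n-Tu_n\|^2=\sum_kk^{-2}\|u_n^{(k)}\|^2\to0.$$
Thus the NST-condition holds.

Finally, let $y_0=x_1\in K$ have the entry $(2^{-i},0)$ in block $k_i$ for each $i$, and zeros elsewhere. By (6), block $k_i$ is unchanged up to time $n_i$, when it is at level $2^{-i}$. Lemma 5 gives $\|x_{n_{i+1}}\|\ge i$. Hence $\{x_n\}$ is unbounded and cannot converge weakly. □

## 4. Applications

Consider the inclusion $0\in Ax+Bx$, where $A:H\to2^H$ is maximal monotone and $B:H\to H$. Write $J_{tA}=(I+tA)^{-1}$. The usual forward-backward theory assumes that $B$ is cocoercive on all pairs of points. We need this only on comparable pairs, together with compatibility with the order.

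Let $K\subset H$ be a closed convex cone with $K-K=H$, and write $u\preceq v$ when $v-u\in K$.

**Theorem 3.** *Let $0<c\le c_n\le\bar c$. Suppose that $J_{tA}$ preserves $\preceq$ for $t\in[c,\bar c]$, and that whenever $u\preceq v$,*
$$\bar c(Bv-Bu)\preceq v-u,\qquad \langle Bv-Bu,v-u\rangle\ge\frac{\bar c}2\|Bv-Bu\|^2.\tag{9}$$
*Assume that $\operatorname{zer}(A+B)\ne\emptyset$, that (A4) holds, and that $\sum\theta_n^2<\infty$. Then Algorithm 1 with $T_n=J_{c_nA}(I-c_nB)$ converges weakly to a zero of $A+B$ for all $y_0,x_1\in H$.*

**Proof.** The graph with edges $u\preceq v$ is connected and has a closed convex edge set. By (9), $I-\bar cB$ is $G$-nonexpansive. So is $I-tB$ for $t\in[c,\bar c]$, being a convex combination of $I$ and $I-\bar cB$. Hence $U_t=J_{tA}(I-tB)$ is $G$-nonexpansive, and $F(U_t)=\operatorname{zer}(A+B)$.

Take $T=U_c$. To check the NST-condition, we use the standard comparison of residuals. Fix $u\in H$ and $t\in[c,\bar c]$, and put $\xi=u-U_cu$ and $\zeta=u-U_tu$. Then $\xi/c-Bu\in A(U_cu)$ and $\zeta/t-Bu\in A(U_tu)$. Monotonicity gives $\langle\xi/c-\zeta/t,\zeta-\xi\rangle\ge0$. By the Cauchy–Schwarz inequality,
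$$(\|\xi\|-\|\zeta\|)\Big(\frac{\|\xi\|}c-\frac{\|\zeta\|}t\Big)\le0.$$
Since $c\le t$, this forces $\|\xi\|\le\|\zeta\|$. Thus $\|u-Tu\|\le\|u-T_nu\|$ for all $u$, and Corollary 1 applies. □

For $K=H$, the theorem covers the minimization of $f+g$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. One takes $B=\nabla f$, $A=\partial g$ and $\bar c\le2/L$.

For other cones, $B$ need not be monotone. For example, $B(s,t)=(t,t)$ satisfies (9) with $K=K_1$ and $\bar c=1$, but $\langle Bw,w\rangle=-1$ at $w=(-2,1)$.

## 5. Examples

Throughout this section, $\alpha_n,\beta_n$ are arbitrary sequences satisfying (A4).

**Example 1 (constant inertia fails in the plane).** Give $\mathbb R^2$ the connected order graph of $K_1$, and let $\theta_n\equiv\theta>0$. Let $R_n$ run periodically through $Q_\tau,Q_0,P_1$, with $\tau$ as in the proof of Lemma 5, and put $\omega=\omega_n(1)>0$.

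For $\rho\in(0,1)$, set $T_n=\rho R_n$ and $T=0$. These mappings are $G$-nonexpansive. The three matrices $I-\rho R_n$ are invertible, so the NST-condition holds. Algorithm 1 gives $y_n=\mu_nR_nx_n$, where
$$\mu_n=\rho\big(1-\alpha_n\beta_n(1-\rho)\big)\in[\rho^2,\rho].$$
Start a period at level $1$, with $y_{n-1}=(s,0)$ and $s\in[0,1]$. Three steps later, $y_{n+2}=(s',0)$ and $x_{n+3}=(\sigma',0)$, where $s'$ and $\sigma'$ depend continuously on $(s,\mu_n,\mu_{n+1},\mu_{n+2})$. When the three factors equal $1$, (7) gives $s'\ge1+\omega$ and $\sigma'-s'\ge\theta\omega$. By compactness, $\sigma'\ge s'\ge1+\omega/2$ for all $s\in[0,1]$ once $\rho$ is close enough to $1$. By homogeneity, the iterates from $y_0=x_1=(1,0)$ grow geometrically.

Note also that $Q_0$ and $P_1$ are distinct projections onto the same line. No inner product makes both nonexpansive, so Corollary 1 cannot be reduced to the nonexpansive case by changing the inner product.

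**Example 2 (coordinate affinity cannot replace convexity).** In $\mathbb R^3$, let $(u,v)\in E(G)$ when $u$ and $v$ are linearly dependent. This graph is closed, symmetric and connected, and the neighbors of each vertex form a linear subspace. Any mapping $S$ with $S(\lambda u)=\lambda Su$ for all real $\lambda$ and $\|Su\|\le\|u\|$ is $G$-nonexpansive.

Let $T$ be the orthogonal projection onto $\Pi=\mathbb R^2\times\{0\}$, and put
$$a_n=(\cos\log n,\ \sin\log n,\ 1/n),\qquad W_n=\{sa_n+ta_{n+1}:st\ge0\}.$$
Let $T_n$ be the orthogonal projection onto $\mathbb Ra_{n+1}$ on $W_n$, and let $T_n=T$ elsewhere. Then $T_n$ is $G$-nonexpansive and fixes $\Pi$. Since $\langle a_n,a_{n+1}\rangle>0$, we have $\|u-Tu\|\le\sqrt2\|u\|/n$ on $W_n$. The NST-condition follows.

Take $\theta_n=0$ and $x_1=a_1$, which is adjacent to the fixed point $0$. Then $z_n\in W_n$, and $x_{n+1}$ is the orthogonal projection of $x_n$ onto $\mathbb Ra_{n+1}$. The angle between $a_n$ and $a_{n+1}$ is $O(1/n)$, so $\|x_n\|$ has a positive limit. The directions $a_n/\|a_n\|$ do not converge, and hence neither does $\{x_n\}$.

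**Example 3 ((A3) cannot be omitted).** In $\ell^2$, let $\Lambda=\operatorname{diag}(1,1/2,1/3,\dots)$, $y_0=x_1=(2^{-k})_{k\ge1}$, and
$$D=\{\pi(\Lambda)x_1:\pi\text{ a real polynomial}\}.$$
Let $E(G)$ consist of $D\times D$ and the loops. Define $T_n=T$ to be $\Lambda$ on $D$ and $0$ elsewhere. Then $T$ is $G$-nonexpansive. A polynomial vanishing at $1/k$ for all $k\ge2$ is zero, so $F(T)=\{0\}$.

Conditions (A1) and (A2) hold, as do all the graph hypotheses of [10]. With $\theta_n=0$, the first coordinate of $x_n$ is constant, and every other coordinate is at least halved at each step. Thus $x_n\to(1/2,0,0,\dots)\notin F(T)$.

## 6. Conclusions

Under the NST-condition and (A1)–(A4), the inertial S-algorithm converges weakly whenever it runs in a component with a convex edge set that contains a fixed point. Summable inertia suffices on every such component, and square-summable inertia suffices on regular ones. For the graphs $G_{\boldsymbol\varepsilon}$, these conditions are exactly what is needed for convergence for all families, and they cannot be weakened in Theorem 1. Particular graphs, such as complete ones, allow more inertia. Determining the admissible inertia for each individual convex graph remains open.
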